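# Subspace-constrained estimation of large approximate factor models with random loadings and bounded cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasible estimators of common factors are known to reach the variance of oracle generalized least squares (GLS) when the error covariance matrix $[\tau_{ij}]$ is sparse. This article replaces sparsity by the bound $N^{-1}\sum_{i,j}|\tau_{ij}|^q\le M$ for any $q<2$. The case $q=1$ is the standard weak dependence assumption. The factors are strong, the data are mixing, and the eigenvalues of the error covariance lie in a known interval. The loadings are random, dispersed around a common mean, and independent of the errors.

We construct an estimator whose asymptotic variance can be estimated consistently, never exceeds that of principal components (PC), and equals the oracle variance in all but at most one direction. The number of series $N$ may be much larger than the sample size $T$. The last direction is also efficient if the mean loading is zero, if the covariance has equal row sums, or if $N/T\to0$ and the data are i.i.d. sub-Gaussian.

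Lower bounds in Gaussian models show that these restrictions are real. With a nonzero mean loading, the minimax excess loss over a natural neighbourhood of a sparse covariance has order $\min\{1,N/T\}$, up to $o(1)$. Our estimator attains the exact constant when $N/T\to\infty$. In one-factor models, no estimator improves uniformly on PC if the loadings are arbitrary or if $q=2$.

## 1 Introduction

The method of principal components estimates the factors of a large panel consistently under weak assumptions on the errors (Bai and Ng [2002]; Bai [2003]). On cross-sectional dependence, the usual assumption is

$$N^{-1}\sum_{i=1}^N\sum_{j=1}^N|\tau_{ij}|\le M,\qquad \tau_{ij}=E(e_{it}e_{jt}).\tag{1.1}$$

PC ignores this dependence and is in general less precise than GLS with a known error covariance (Choi [2012]; see Barigozzi et al. [2026] for a recent comparison). This article asks how much of the gap can be closed under (1.1).

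The question comes from Ouysse [2017], who imposes (1.1) as a constraint on the PC problem. Her Cn-PC estimator uses the weight matrix $I_N+\theta_{NT}\mathcal S$, where $\mathcal S$ holds the signs of the off-diagonal covariances. Her proofs give a mean square rate no faster than $1/N+1/T$, together with asymptotic normality. The limit theorem takes $\mathcal S$ as known and lets $\theta_{NT}\to0$, so its leading term is that of PC (equation (7.15) there). The subsequent efficiency comparison treats $\mathcal S$ as positive definite, which a matrix with zero diagonal cannot be. An efficiency gain under (1.1) is therefore not established.

The strongest published efficiency results that we know of rely on sparsity. Bai and Liao [2013] weight PC by the inverse of the thresholded covariance estimator of Fan et al. [2013]. They reach the oracle variance when $N=o(T^2)$ and, for some $q<1/2$,

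$$m_N=\max_i\sum_j|\tau_{ij}|^q=o\Big(\min\big\{N^{-1/4}(T/\log N)^{(1-q)/2},\,N^{1/4-q/2}\big\}\Big).\tag{1.2}$$

They also require that only $O(N)$ covariances be large and that the others have a bounded total sum. Bai and Liao [2016] and Li et al. [2018] also assume sparsity. Such conditions make the covariance estimable in operator norm. They rule out many small covariances that add up to something substantial, which (1.1) allows.

We show that sparsity can be dropped when the loadings are random, dispersed around a common mean $\mu$, and independent of the errors. There are three results.

1. Under (1.1), or its analogue with any exponent $q<2$, a feasible estimator has the oracle precision matrix less a scalar multiple of $\mu\mu'$. Its variance is at most that of PC and can be estimated consistently. The scalar vanishes in several leading cases (Theorem 2 and Corollary 1).
2. In Gaussian models with $\mu\ne0$, the loss along $\mu$ cannot be avoided uniformly unless $N/T\to0$. On an explicit neighbourhood of any sparse covariance, our estimator has the minimax order of excess loss, and the minimax constant when $N/T\to\infty$ (Theorem 3).
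3. In Gaussian one-factor models, no estimator improves uniformly on PC under (1.1) with arbitrary loadings, or under $q=2$ with random loadings. This holds however large $T$ is (Theorem 4).

The reason for the first result is as follows. The covariances that thresholding discards form a matrix whose operator norm need not be small but whose squared Frobenius norm is $o(N)$. Such a matrix almost annihilates the centred loadings. The centred loadings can therefore be used to remove the common component from any other portfolio of the series without disturbing the discarded covariances. Their contribution to the variance of that portfolio can then be measured.

Several ingredients are borrowed. The pilot covariance is essentially that of Fan et al. [2013]. Projecting on weights learned from another period is due to Fan and Liao [2022], and so is the $1/N$ rate that this yields. Random loadings are common in panel econometrics (Pesaran [2006]), and Li et al. [2018] use them to average the Fisher information. Ledoit and Wolf [2017] use a randomly oriented signal to reduce quadratic forms to traces. Anatolyev and Mikusheva [2021] use weights orthogonal to the residual dependence to keep it from being amplified. To our knowledge, the correction just described and the three results above are new.

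Relative to Ouysse [2017], we do not need the signs. We do add $\beta$-mixing, a time-invariant covariance with known eigenvalue bounds and, for efficiency under (1.1), the assumption on the loadings.

Section 2 gives the model. Section 3 defines the estimator and derives its rate. Section 4 treats its limiting distribution and efficiency. Section 5 contains the lower bounds, and Section 6 concludes. The proofs are in the appendices.

### Notation

The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The $N$-vector of ones is $\mathbf 1$. Symmetric matrices are compared in the positive semidefinite order. On a block of periods $J$, we write $S_{xy}=|J|^{-1}\sum_{t\in J}x_ty_t'$.

Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one. The letter $C$ denotes a constant, and bounds involving $C$ hold w.p.a.1. A square matrix is *well conditioned* if it and its inverse have norm at most $C$.

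## 2 Preliminaries

We observe

$$X_t=\Lambda F_t+e_t,\qquad t=1,\dots,T,$$

where $\Lambda$ is $N\times r$ with rows $\lambda_i'$, and $r$ is fixed and known. Let $n=\lfloor T/10\rfloor$ and $J_k=\{(k-1)n+1,\dots,kn\}$. The estimator uses a threshold $\varepsilon=\varepsilon_N$.

**Assumption A1 (Factors and errors).**

1. The process $(F_t,e_t)$ is independent of $\Lambda$. It is $\beta$-mixing, with coefficients bounded by a sequence $\beta(m)\to0$ that does not depend on $N$.
2. $Ee_t=0$, $Ee_tF_t'=0$, and $EF_tF_t'=\Sigma_F$ is a fixed positive definite matrix.
3. $Ee_te_t'=\Omega=[\tau_{ij}]$ satisfies $c_1I\le\Omega\le c_2I$ for known positive constants $c_1,c_2$.
4. $E\|F_t\|^4\le M$, and $E(u'e_t)^4\le M$ for all unit vectors $u$.

**Assumption A2 (Factor loadings).** W.p.a.1 the eigenvalues of $\Lambda'\Lambda/N$ lie in $[1/M,M]$. Also $\max_i\|\lambda_i\|=O_p(\ell_N)$ for some $\ell_N\ge1$.

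**Assumption A3 (Threshold).** On $J_1$ and on $J_{10}$,

$$\|S_{ee}-\Omega\|_{\max}+\|S_{eF}\|_{\max}=O_p(\omega_N).$$

With $\delta_N=\ell_N^2(\omega_N+N^{-1/2})$ and $k_N=\max_i\#\{j:|\tau_{ij}|>\varepsilon/2\}$, we have $\varepsilon\to0$, $\delta_N/\varepsilon\to0$ and $k_N\delta_N\to0$.

Section 3.1 shows that A3 involves no sparsity.

The benchmarks are the asymptotic variances of oracle GLS and of PC, in the coordinates of $F_t$:

$$V^*=\Big(\frac{\Lambda'\Omega^{-1}\Lambda}N\Big)^{-1},\qquad V_{pc}=\Big(\frac{\Lambda'\Lambda}N\Big)^{-1}\frac{\Lambda'\Omega\Lambda}N\Big(\frac{\Lambda'\Lambda}N\Big)^{-1}.$$

## 3 The Sc-PC Estimator

The subspace-constrained PC (Sc-PC) estimator performs GLS within a subspace of dimension at most $2r+3$.

For a symmetric matrix $A$, let $[A]$ be the matrix obtained by moving each eigenvalue to the nearest point of $[c_1,c_2]$. Let $s_\varepsilon$ apply $x\mapsto\operatorname{sign}(x)(|x|-\varepsilon)_+$ to each entry. Singular regressions use generalized inverses.

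Steps 1–3 use a *pilot* block and a *validation* block.

**Step 1 (Pilot).** On the pilot block, let $L$ be $\sqrt N$ times the $r$ leading eigenvectors of $S_{XX}$. Let $\hat\Psi$ be the second moment matrix of the residuals from regressing $X_t$ on $L'X_t$. Set

$$\hat\Omega_0=[s_\varepsilon(\hat\Psi)],\qquad D=N^{-1/2}(I-\mathbf 1\mathbf 1'/N)L .$$

**Step 2 (Correction).** Let $J$ be a block, and let $Q$ have orthonormal columns whose span contains the columns of $D$. Regress $Q'X_t$ on $D'X_t$ over $J$. Call the coefficient matrix $\hat K$ and put $U=Q-D\hat K'$, so that the residuals are $U'X_t$. Define

$$\hat\Gamma(Q,J)=\big[\,Q'\hat\Omega_0Q+U'(S_{XX}-\hat\Omega_0)U\,\big].\tag{3.1}$$

The second term restores the dependence that thresholding removed.

**Step 3 (Constrained weights).** Let $\hat\Omega_1=\hat\Gamma(I_N,\text{pilot})$ and

$$\mathcal V=\operatorname{span}\{L,\ \mathbf 1,\ \hat\Omega_0^{-1}L,\ \hat\Omega_0^{-1}\mathbf 1,\ \hat\Omega_1^{-1}\mathbf 1\}.$$

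Let $Q$ be an orthonormal basis of $\mathcal V$ and let $\hat\Gamma=\hat\Gamma(Q,\text{validation})$. Choose the $N\times r$ matrix $\hat W$ to

$$\text{minimize }\operatorname{tr}(W'Q\hat\Gamma Q'W)\quad\text{s.t. } W'L=I_r\text{ and the columns of }W\text{ lie in }\mathcal V.\tag{3.2}$$

**Proposition 1.** *The solution of (3.2) is $\hat W=Q\hat\Gamma^{-1}Q'L\,(L'Q\hat\Gamma^{-1}Q'L)^{-1}$, and $\|\hat W\|\le c_2/(c_1\sqrt N)$.*

**Step 4 (Cross-fitting).** Compute $\hat W_1$ with pilot $J_1$ and validation $J_3$. Compute $\hat W_2$ with pilot $J_{10}$ and validation $J_8$. Let $\hat B$ be the coefficient matrix from regressing $\hat W_1'X_t$ on $\hat W_2'X_t$ over $J_5\cup J_6$. The estimator is

$$\hat F_t=\hat W_1'X_t\quad(t>5n),\qquad \hat F_t=\hat B\hat W_2'X_t\quad(t\le5n).$$

Write $j(t)=1$ in the first case and $j(t)=2$ in the second. Define

$$H=\Lambda'\hat W_1,\qquad A_j=\hat W_j(\Lambda'\hat W_j)^{-1},\qquad V_j=NA_j'\Omega A_j .$$

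**Theorem 1.** *Under A1–A3, the matrices $H$, $V_1$ and $V_2$ are well conditioned. For any sequence of dates $t$,*

$$\sqrt N\,(H'^{-1}\hat F_t-F_t)=\sqrt N\,A_{j(t)}'e_t+o_p(1).\tag{3.3}$$

*Moreover,*

$$\frac NT\sum_{t=1}^T\|H'^{-1}\hat F_t-F_t\|^2=\tfrac12(\operatorname{tr}V_1+\operatorname{tr}V_2)+o_p(1).\tag{3.4}$$

The mean square rate is thus $1/N$, and one rotation $H$ serves for the whole sample. The loadings may be arbitrary here.

### 3.1 Choosing $\varepsilon$

Each row of $\Omega$ has Euclidean norm at most $c_2$, so $k_N\le4c_2^2/\varepsilon^2$. Hence **any $\varepsilon\to0$ with $\delta_N=o(\varepsilon^2)$ satisfies the rate conditions of A3, whatever $\Omega$ is.** It remains to find $\omega_N$. Let $\bar N=\max\{N,T\}$.

For i.i.d. sub-Gaussian data with $\log N=o(T)$, Bernstein's inequality gives $\omega_N=(\log\bar N/T)^{1/2}$. Fan et al. [2013] obtain a rate of this form under exponential tails and geometric mixing.

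Eight moments are enough if the data are independent over time. For independent $Y_t\in\mathbb R^p$ with $p\ge2$, Lemma 8 of Chernozhukov et al. [2015] states that

$$E\Big\|\sum_t(Y_t-EY_t)\Big\|_{\max}\le C\Big\{\Big(\log p\,\max_k\sum_tEY_{tk}^2\Big)^{1/2}+\big(E\max_{t,k}Y_{tk}^2\big)^{1/2}\log p\Big\}.$$

Apply this to $e_te_t'$ and $e_tF_t'$. If $Ee_{it}^8\le M$, it gives

$$\omega_N=(\log\bar N/T)^{1/2}+(\bar NT)^{1/4}\log\bar N/T.$$

So, with bounded loadings and $N=O(T^2)$, the choice $\varepsilon=\min\{N,T\}^{-1/10}$ always works.

## 4 Limiting distributions of subspace-constrained estimators

Our main result uses the following assumption.

**Assumption A4 (Random loadings and bounded dependence).**

1. $E\lambda_i=\mu$ for all $i$, where $\mu$ is fixed. Each column of $\Lambda$ has a covariance matrix of norm at most $M$.
2. W.p.a.1, $N^{-1}\sum_i(\lambda_i-\bar\lambda)(\lambda_i-\bar\lambda)'\ge I/M$, where $\bar\lambda$ is the average loading.
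3. $N^{-1}\sum_{i,j}\min\{\tau_{ij}^2,\varepsilon^2\}\to0$.

The loadings may be heteroscedastic and weakly dependent across units. Since $\min\{\tau^2,\varepsilon^2\}\le\varepsilon^{2-q}|\tau|^q$, part 3 holds whenever

$$N^{-1}\sum_{i,j}|\tau_{ij}|^q\le M\quad\text{for some }q\in(0,2).\tag{4.1}$$

In particular, it follows from (1.1).

To cover the sparse case with the same estimator, we also state an alternative assumption.

**Assumption A5 (Arbitrary loadings and sparse dependence).** A4.2 holds, and

$$\max_i\sum_j\min\{|\tau_{ij}|,\varepsilon\}\to0.\tag{4.2}$$

In A5, condition A4.2 can be dropped if the centring in Step 1 is omitted, so that $D=L/\sqrt N$.

Define $\kappa=\mathbf 1'\Omega^{-1}\mathbf 1/N$, and let $\eta_j=\|S_{ee}-\Omega\|+\|S_{eF}\|$ on the $j$th pilot block. The variance estimators are $\hat\Sigma_1=\tilde\Sigma_1$ and $\hat\Sigma_2=\hat B\tilde\Sigma_2\hat B'$, where $\tilde\Sigma_j=N(L'Q\hat\Gamma^{-1}Q'L)^{-1}$ is computed from the $j$th pair of blocks.

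**Theorem 2.** *Suppose that A1–A3 hold, together with A4 or A5. Let $j\in\{1,2\}$.*

*(i) $V^*\le V_j\le V_{pc}+o_p(1)$, and $\hat\Sigma_j=H'V_jH+o_p(1)$.*

*(ii) Under A4,*

$$V_j^{-1}=(V^*)^{-1}-d_j\,\mu\mu'+o_p(1),\tag{4.3}$$

*where the scalar $d_j$ satisfies*

$$0\le d_j\le\kappa-\frac N{\mathbf 1'\Omega\mathbf 1},\qquad d_j\le C\eta_j^2+o_p(1).$$

*(iii) Under A5, $V_j=V^*+o_p(1)$.*

If the vectors $(F_t',e_t')'$ are i.i.d. with bounded sub-Gaussian norm and $N\le T$, then $\eta_j\le C\sqrt{N/T}$ (Vershynin [2018], Section 4.7). Since $d_j\le1/c_1$, such data satisfy

$$d_j\le C\min\{1,N/T\}+o_p(1)\tag{4.4}$$

for every ratio $N/T$.

**Corollary 1.** *Suppose that A1–A4 hold.*

*(i) Let $c$ be a unit vector, possibly depending on $\Lambda$, with $\mu'V^*c=0$. Then $\hat F_t$ is equivalent to oracle GLS in the direction $c$:*

$$\sqrt N\,c'(H'^{-1}\hat F_t-F_t)=c'V^*\frac{\Lambda'\Omega^{-1}e_t}{\sqrt N}+o_p(1).\tag{4.5}$$

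*(ii) Equation (4.5) holds for every $c$, and $V_j=V^*+o_p(1)$, in each of these cases:*

- *$\mu=0$;*
- *the rows of $\Omega$ have equal sums;*
- *$\eta_1+\eta_2\to_p0$, as when $N/T\to0$ with i.i.d. sub-Gaussian data.*

*The same conclusion holds under A1–A3 and A5.*

As in the earlier literature, normality needs a cross-sectional central limit theorem.

**Corollary 2.** *Under the assumptions of Theorem 2,*

$$\sqrt N\,V_{j(t)}^{-1/2}(H'^{-1}\hat F_t-F_t)\to_dN(0,I_r),\qquad N(\hat F_t-H'F_t)'\hat\Sigma_{j(t)}^{-1}(\hat F_t-H'F_t)\to_d\chi^2_r,$$

*provided that one of the following holds.*

*(a) We are in a case of Corollary 1(ii), and $(V^*)^{1/2}\Lambda'\Omega^{-1}e_t/\sqrt N\to_dN(0,I_r)$.*

*(b) The error $e_t$ is Gaussian.*

*(c) $u'e_t/(u'\Omega u)^{1/2}\to_dN(0,1)$ for all nonrandom unit vectors $u$ with $\|u\|_{\max}\to0$, and the observed weights satisfy $\sqrt N\|\hat W_{j(t)}\|_{\max}\to_p0$.*

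### Efficiency of the Sc-PC estimator

Suppose that the loadings are i.i.d. with mean zero, covariance $\Sigma_\lambda>0$ and finite fourth moments. Up to $o_p(1)$,

$$V_{pc}=\frac{\operatorname{tr}\Omega}N\,\Sigma_\lambda^{-1},\qquad V_j=V^*=\frac N{\operatorname{tr}\Omega^{-1}}\,\Sigma_\lambda^{-1}.$$

Under (1.1) and A1–A3, the whole gap between the arithmetic and harmonic means of the eigenvalues is therefore recovered.

The correction (3.1) matters when $\mu\neq0$. Take $r=1$, bounded i.i.d. loadings with mean one and variance one, and $\Omega=I+3\,\mathbf 1\mathbf 1'/N$. This matrix satisfies (1.1) and has equal row sums. Thresholding sees only the identity matrix. The resulting weights have the PC variance $5/4$, while the plug-in variance formula reports $1/2$. The Sc-PC estimator has the oracle variance $4/5$ and reports it correctly, for any ratio $N/T$ allowed by A3.

Theorem 2(iii) is close to known results, and we include it to show that the sparse case is not lost. With bounded loadings and $\omega_N=(\log N/T)^{1/2}$, take $\varepsilon=\delta_N\log N$. Under (1.2), the left side of (4.2) is at most $m_N\varepsilon^{1-q}\to0$. Condition (4.2) in turn gives $k_N\delta_N\to0$.

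## 5 Limits to efficiency

In this section $F_t\sim N(0,I_r)$ and $e_t\sim N(0,\Omega)$ are i.i.d., independent of each other and of $\Lambda$. An estimator $\tilde F$ is any $T\times r$ function of the data. We use the rotation-free loss

$$\mathcal L(\tilde F)=\frac NT\min_{B}\sum_{t=1}^T\|F_t-B\tilde F_t\|^2 ,$$

which is a rescaling of one minus the trace $R^2$ used in Ouysse [2017]. By (3.4), $\mathcal L(\hat F)\le\frac12(\operatorname{tr}V_1+\operatorname{tr}V_2)+o_p(1)$.

### 5.1 The direction of the mean loading

Fix $\rho>0$. Let $\Omega^0$ satisfy (4.2) and have eigenvalues in $[c_1(1+\rho)^2,\,c_2(1+\rho)^{-2}]$. Let $a$ be the unit vector proportional to $(\Omega^0)^{-1/2}\mathbf 1$. Consider the neighbourhood

$$\Omega_\vartheta=(\Omega^0)^{1/2}(I+a\vartheta')(I+\vartheta a')(\Omega^0)^{1/2},\qquad\vartheta'a=0,\quad\|\vartheta\|\le\rho.\tag{5.1}$$

Its members differ from $\Omega^0$ by a shock that hits all series equally and has variance of order $1/N$. They satisfy (1.1), with a larger $M$, whenever $\Omega^0$ does. They share the same $\kappa$ and, up to $o_p(1)$, the same $V^*$.

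With $\kappa$ and $V^*$ evaluated at $\Omega^0$, put $h=\kappa\mu'V^*\mu$ and

$$\mathcal R(x)=\frac{\rho^2\kappa\|V^*\mu\|^2}{1+\rho^2(1-h)(1+x)} .$$

**Theorem 3.** *Let the loadings satisfy A2, A4.1 and A4.2. Let $\varepsilon\to0$ and $\delta_N=o(\varepsilon)$, with $\omega_N=(\log\bar N/T)^{1/2}$. Then every nonrandom sequence in (5.1) satisfies A1–A4, and the following hold.*

*(i) For every estimator $\tilde F$ and every $\nu>0$, there is a nonrandom sequence in (5.1) along which*

$$P\{\mathcal L(\tilde F)\ge\operatorname{tr}V^*+\mathcal R(T/N)-\nu\}\to1 .$$

*(ii) Along every nonrandom sequence in (5.1),*

$$\mathcal L(\hat F)\le\operatorname{tr}V^*+\min\{\mathcal R(0),\,CN/T\}+o_p(1).$$

The proof shows that $1-h$ is bounded away from zero. So if $\mu\ne0$, then $\mathcal R(T/N)$ has exact order $\min\{1,N/T\}$. Oracle efficiency over (5.1) is then possible if and only if $N/T\to0$. When $N/T\to\infty$ the two bounds coincide, and Sc-PC is asymptotically minimax over (5.1) without knowledge of $\Omega^0$ or $\rho$.

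### 5.2 Arbitrary loadings and the exponent two

**Theorem 4.** *Let $r=1$ and $\nu>0$, and let $N,T\to\infty$ at any relative rate.*

*(i) Let $\Lambda$ be nonrandom with $\|\Lambda\|^2/N\in[1/M,M]$, and let $c_1I\le\Omega\le c_2I$. There is a model $(\Lambda^-,\Omega^-)$ with the same error eigenvalues, the same $V^*$ and the same $V_{pc}$, such that*

$$\|\Lambda^--\Lambda\|=O(N^{-1/2}),\qquad N^{-1}\sum_{i,j}|\tau^-_{ij}|\le N^{-1}\sum_{i,j}|\tau_{ij}|+8c_2 ,$$

*and such that every estimator satisfies*

$$P\{\mathcal L\ge V_{pc}-\nu\}+P^-\{\mathcal L\ge V_{pc}-\nu\}\ge1-o(1).$$

*(ii) Let the $\lambda_i$ be i.i.d. $N(0,1)$, and prescribe any $N$ eigenvalues in $[c_1,c_2]$. For every estimator there is a nonrandom $\Omega$ with these eigenvalues such that*

$$P\{\mathcal L\ge N^{-1}\operatorname{tr}\Omega-\nu\}\ge\tfrac12-o(1).$$

Part (i) shows that a uniform gain over PC under (1.1) needs some further assumption, such as A4.1. In part (ii), $N^{-1}\operatorname{tr}\Omega$ is the PC variance, and (4.1) holds with $q=2$. The range $q<2$ therefore cannot be enlarged. The eigenvalue bound of Chamberlain and Rothschild [1983] is not enough on its own, even with centred random loadings.

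## 6 Conclusion

With random dispersed loadings, the usual bound on cross-sectional dependence suffices for GLS efficiency in all but at most one direction, and for consistent standard errors in all directions. In Gaussian models, neither the exceptional direction nor the exponent two can be removed, and the loadings cannot be left unrestricted.

We have not found the exact minimax constant when $N/T$ has a finite positive limit. The theory is first order, and the finite-sample cost of splitting the sample remains to be studied.

## Appendix A: Properties of the Sc-PC estimator

We use three facts about the map $A\mapsto[A]$.

**(F1)** It is the Frobenius projection onto the convex set $\{B:c_1I\le B\le c_2I\}$.

**(F2)** If $B$ lies in that set, then $\|[A]-B\|\le2\|A-B\|$. Indeed, Weyl's inequality gives $\|[A]-A\|\le\|A-B\|$.

**(F3)** It is uniformly continuous in spectral norm, uniformly in the dimension. To see this, approximate $x\mapsto\min\{\max\{x,c_1\},c_2\}$ uniformly within $\nu$ by a function $g$ whose derivative is smooth and compactly supported. Fourier inversion gives

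$$g(x)=g(0)+\int\phi(s)\frac{e^{isx}-1}{is}\,ds$$

with $\phi$ integrable. Since $\|e^{isA}-e^{isB}\|\le|s|\,\|A-B\|$, we obtain $\|[A]-[B]\|\le2\nu+\|A-B\|\int|\phi|$.

**Lemma 1.** *Assume A1, and let $J$ be an interval of at least $n$ periods. Then $S_{FF}\to_p\Sigma_F$ on $J$.*

*Let $U$ have a bounded number of columns and $\|U\|=O_p(1)$. Suppose that $U$ is a function of $\Lambda$ and of observations lying on one side of $J$, at distance at least $n$. Then, on $J$,*

$$U'(S_{ee}-\Omega)U\to_p0,\qquad U'S_{eF}\to_p0 .$$

*For $t\in J$ we have $U'e_t=O_p(1)$, and $U'e_t=o_p(1)$ if $\|U\|=o_p(1)$.*

*Proof.* The joint law of $U$ and $(F_t,e_t)_{t\in J}$ is within total variation distance $\beta(n)\to0$ of the product of the marginals. We may therefore work under the product law and condition on $U$.

For unit vectors $u,v$, the variables $(u'e_t)(v'e_t)$ and the entries of $F_tu'e_t$ and $F_tF_t'$ have second moments at most $M$. Truncating them at level $K$ changes their time averages by at most $M/K$ in $L^1$. The truncated variables have covariance at most $4K^2\beta(m)$ at lag $m$, so the variance of their average tends to zero. Letting $K\to\infty$ gives a weak law that is uniform in $u,v$. The last claim follows from Chebyshev's inequality. ∎

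**Lemma 2.** *Assume A1–A3, and let $\Omega_\varepsilon=[s_\varepsilon(\Omega)]$. Then:*

*(i) $L=\Lambda R+o_p(\sqrt N)$ for a well conditioned $R$;*

*(ii) $\|\hat\Psi-\Omega\|_{\max}=O_p(\delta_N)$;*

*(iii) $\|\hat\Omega_0-\Omega_\varepsilon\|\to_p0$.*

*Proof.* (i) We have

$$\|S_{XX}-\Lambda S_{FF}\Lambda'\|\le2\|\Lambda\|\|S_{eF}\|+c_2+N\|S_{ee}-\Omega\|_{\max}=o_p(N).$$

The $r$ nonzero eigenvalues of $\Lambda S_{FF}\Lambda'$ are at least $N/C$. The Davis–Kahan theorem gives the expansion with $R=(\Lambda'\Lambda)^{-1}\Lambda'L$. The identity $L'L/N=I$ then shows that $R$ is well conditioned.

(ii) Put $\Theta_0=L'\Lambda/N$, which is well conditioned. Define

$$\bar e_t=L'e_t/N,\qquad g_t=L'X_t/N=\Theta_0F_t+\bar e_t,\qquad \tilde e_t=e_t-\Lambda\Theta_0^{-1}\bar e_t.$$

Then $X_t=\Lambda\Theta_0^{-1}g_t+\tilde e_t$, so

$$\hat\Psi=S_{\tilde e\tilde e}-S_{\tilde eg}S_{gg}^{-1}S_{g\tilde e}.$$

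Let $\delta^0=\omega_N+N^{-1/2}$. The rows of $\Omega$ have Euclidean norm at most $c_2$. The columns of $L$ have Euclidean norm $\sqrt N$ and $\ell_1$ norm at most $N$. Hence the three matrices

$$S_{e\bar e}=\Omega L/N+(S_{ee}-\Omega)L/N,\qquad S_{\bar e\bar e}=L'S_{e\bar e}/N,\qquad S_{\bar eF}=L'S_{eF}/N$$

have maximum norm $O_p(\delta^0)$. It follows that $S_{gg}$ is well conditioned, that $\|S_{\tilde e\tilde e}-S_{ee}\|_{\max}=O_p(\ell_N^2\delta^0)$, and that $\|S_{\tilde eg}\|_{\max}=O_p(\ell_N\delta^0)$. This proves (ii).

(iii) W.p.a.1, $\|\hat\Psi-\Omega\|_{\max}\le\varepsilon/2$. On this event, $s_\varepsilon(\hat\Psi)$ and $s_\varepsilon(\Omega)$ both vanish wherever $|\tau_{ij}|\le\varepsilon/2$. Elsewhere their entries differ by at most $\|\hat\Psi-\Omega\|_{\max}$. Their difference is symmetric with absolute row sums $O_p(k_N\delta_N)=o_p(1)$. Now apply (F3). ∎

**Lemma 3.** *Assume A1–A3 and either A4 or A5. Then $\Theta=D'\Lambda/\sqrt N$ is well conditioned and $\|(\Omega-\hat\Omega_0)D\|\to_p0$.*

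*Under A4, with $\xi=\Lambda-\mathbf 1\mu'$, each column of $\Omega^{-1}\xi$ is within $o_p(\sqrt N)$ of $\mathcal V$. Under A5, the same is true of $\Omega^{-1}\Lambda$.*

*Proof.* By Lemma 2(i),

$$\Theta=R'\Lambda'(I-\mathbf 1\mathbf 1'/N)\Lambda/N+o_p(1),$$

so A4.2 gives the first claim. Without centring, A2 gives it.

Assume A4. For any nonrandom matrix $B$, A4.1 gives

$$E\|B\xi\|_F^2\le rM\|B\|_F^2.\tag{A.1}$$

Taking $B=\mathbf 1'/N$ shows that $\bar\lambda-\mu=O_p(N^{-1/2})$. Hence $\sqrt ND=\xi R+o_p(\sqrt N)$. By (F1) and A4.3,

$$\|\Omega_\varepsilon-\Omega\|_F^2\le\sum_{i,j}\min\{\tau_{ij}^2,\varepsilon^2\}=o(N).$$

Also $\|\Omega_\varepsilon^{-1}-\Omega^{-1}\|_F\le c_1^{-2}\|\Omega_\varepsilon-\Omega\|_F$. Both differences are nonrandom, so (A.1) and Lemma 2(iii) give

$$(\Omega-\hat\Omega_0)\xi=o_p(\sqrt N),\qquad(\Omega^{-1}-\hat\Omega_0^{-1})\xi=o_p(\sqrt N).$$

The first relation yields $\|(\Omega-\hat\Omega_0)D\|\to_p0$. The second yields

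$$\Omega^{-1}\xi=\sqrt N\,\hat\Omega_0^{-1}DR^{-1}+o_p(\sqrt N),$$

and the columns of $\hat\Omega_0^{-1}D$ lie in $\mathcal V$.

Assume A5. If $|x-\tau|\le\varepsilon$, then $s_\varepsilon(x)$ lies between $0$ and $\tau$, and

$$|s_\varepsilon(x)-\tau|\le\min\{|\tau|,2\varepsilon\}.\tag{A.2}$$

Lemma 2(ii), (4.2) and (F2) now give $\|\hat\Omega_0-\Omega\|\to_p0$. The remaining claims follow, since $\Omega^{-1}\Lambda=\hat\Omega_0^{-1}LR^{-1}+o_p(\sqrt N)$. ∎

**Lemma 4.** *Assume A1–A3 and either A4 or A5. Let $J$ be the pilot or the validation block. Let $Q$ be as in Step 2, possibly random and with any number of columns. Put*

$$\eta=\|Q'(S_{ee}-\Omega)Q\|+\|Q'S_{eF}\|.$$

*Then $\|\hat\Gamma(Q,J)-Q'\Omega Q\|\le C\eta+o_p(1)$.*

*Proof.* The left side is at most $c_2$, so we may assume $\eta\le1$. Define

$$K_0=Q'\Lambda\Theta^{-1}/\sqrt N,\qquad U_0=Q-DK_0',\qquad p_t=D'X_t=\sqrt N\,\Theta F_t+D'e_t .$$

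The matrices $K_0$, $U_0$ and $D$ have norm at most $C$. The columns of $U_0$ and $D$ lie in the span of $Q$. The choice of $K_0$ cancels the factors exactly:

$$Q'X_t=K_0p_t+U_0'e_t .$$

Since $\eta\le1$, we have $S_{pp}/N=\Theta S_{FF}\Theta'+O_p(N^{-1/2})$. Therefore $\|S_{pp}^{-1}\|\le C/N$. Moreover,

$$\|U_0'S_{ep}\|=\|\sqrt N\,U_0'S_{eF}\Theta'+U_0'S_{ee}D\|\le C(\sqrt N\eta+1).$$

Hence $\hat K-K_0=U_0'S_{ep}S_{pp}^{-1}$ has norm at most $CN^{-1/2}$, and so does $U-U_0$. The second moment matrix of the residuals is

$$U'S_{XX}U=U_0'S_{ee}U_0-U_0'S_{ep}S_{pp}^{-1}S_{pe}U_0,$$

which is within $C(\eta+1/N)$ of $U_0'\Omega U_0$.

Put $\Delta=\Omega-\hat\Omega_0$. The matrix inside the brackets in (3.1) differs from $Q'\Omega Q$ by

$$U_0'\Delta U_0-Q'\Delta Q$$

plus a remainder of norm at most $C(\eta+N^{-1/2})$. Because $U_0-Q=-DK_0'$, the displayed difference has norm at most $C\|\Delta D\|$. This is $o_p(1)$ by Lemma 3. Fact (F2) completes the proof. ∎

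## Appendix B: Proofs of main results

### B.1. Proofs of Proposition 1 and Theorem 1

Writing $W=QY$ turns (3.2) into the Gauss–Markov problem with design $Q'L$ and covariance $\hat\Gamma$. This gives the formula for $\hat W$. Since the columns of $L$ lie in $\mathcal V$, we have $L'Q\hat\Gamma^{-1}Q'L\ge(N/c_2)I$. Together with $\|\hat\Gamma^{-1}\|\le1/c_1$, this gives the norm bound.

Let $H_j=\Lambda'\hat W_j$. From $L'\hat W_j=I$ and Lemma 2(i), $H_j=R'^{-1}+o_p(1)$, where $R$ belongs to the $j$th pilot. So $H_j$ is well conditioned and $\|A_j\|\le CN^{-1/2}$. Since $A_j'\Lambda=I$, the Gauss–Markov theorem gives $V^*\le V_j\le CI$. We also have the exact identity

$$G_{jt}:=\hat W_j'X_t=H_j'(F_t+A_j'e_t).$$

On $J_5\cup J_6$, Lemma 1 applies to $\sqrt NA_1$ and to $\sqrt NA_2$. It gives $A_j'S_{eF}=o_p(N^{-1/2})$ and $A_j'S_{ee}A_j=O_p(1/N)$. By the Cauchy–Schwarz inequality, $A_1'S_{ee}A_2=O_p(1/N)$ as well. Thus $S_{G_2G_2}$ is well conditioned, and

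$$\hat B-H_1'H_2'^{-1}=H_1'(A_1-A_2)'(S_{eF}+S_{ee}A_2)H_2S_{G_2G_2}^{-1}=o_p(N^{-1/2}).\tag{B.1}$$

For $t>5n$, the error $H'^{-1}\hat F_t-F_t$ equals $A_1'e_t$ exactly. For $t\le5n$, it equals

$$A_2'e_t+(H_1'^{-1}\hat BH_2'-I)(F_t+A_2'e_t),$$

and the matrix in the first parentheses is $o_p(N^{-1/2})$ by (B.1). Apply Lemma 1 to $\sqrt NA_1$ on $\{t>5n\}$ and to $\sqrt NA_2$ on $\{t\le5n\}$. This gives (3.3) and (3.4). ∎

### B.2. Proofs of Theorem 2 and its corollaries

Fix $j$, let $Q$ be the basis of $\mathcal V$, and put $\Gamma=Q'\Omega Q$. The matrix $Q$ depends only on the pilot block and has at most $2r+3$ columns. Lemmas 1 and 4 therefore give $\hat\Gamma-\Gamma\to_p0$.

Let $W_0=Q\Gamma^{-1}Q'\Lambda$. By Lemma 2(i), $A_j=W_0(\Lambda'W_0)^{-1}+o_p(N^{-1/2})$. Consequently

$$V_j=\big(\Lambda'Q\Gamma^{-1}Q'\Lambda/N\big)^{-1}+o_p(1).\tag{B.2}$$

*Part (i).* By the Gauss–Markov theorem, the leading term of (B.2) is at most $NA'\Omega A$ for every $A$ with columns in $\mathcal V$ and $A'\Lambda=I$. The choice

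$$A=L(\Lambda'L)^{-1}=\Lambda(\Lambda'\Lambda)^{-1}+o_p(N^{-1/2})$$

gives $V_j\le V_{pc}+o_p(1)$. Next,

$$\tilde\Sigma_j=N\hat W_j'Q\hat\Gamma Q'\hat W_j=N\hat W_j'\Omega\hat W_j+o_p(1)=H_j'V_jH_j+o_p(1).$$

Together with (B.1), this proves the claim about $\hat\Sigma_j$.

*Parts (ii) and (iii).* Let $P=\Omega^{-1}-Q\Gamma^{-1}Q'$. For every vector $x$,

$$x'Px=\min_{v\in\mathcal V}(\Omega^{-1}x-v)'\Omega(\Omega^{-1}x-v).\tag{B.3}$$

Thus $0\le P\le I/c_1$. By (B.2),

$$V_j^{-1}=(V^*)^{-1}-\Lambda'P\Lambda/N+o_p(1).$$

Under A5, Lemma 3 and (B.3) give $\Lambda'P\Lambda=o_p(N)$, which proves (iii).

Under A4 they give $\xi'P\xi=o_p(N)$. By the Cauchy–Schwarz inequality, $\xi'P\mathbf 1=o_p(N)$ too. This proves (4.3) with

$$d_j=\frac{\mathbf 1'P\mathbf 1}N=\kappa-\max_{v\in\mathcal V\setminus\{0\}}\frac{(\mathbf 1'v)^2}{N\,v'\Omega v}.\tag{B.4}$$

Taking $v=\mathbf 1$ in (B.4) gives the first bound on $d_j$. Taking $v=\hat\Omega_1^{-1}\mathbf 1$ in (B.3) gives $d_j\le C\|\hat\Omega_1-\Omega\|^2$. Lemma 4 with $Q=I_N$ then gives the second bound. ∎

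*Proof of Corollary 1.* From (4.3),

$$V_j-V^*=d_jV_j\mu\mu'V^*+o_p(1).\tag{B.5}$$

If $\Omega$ has equal row sums, then $\mathbf 1$ is an eigenvector, so $\kappa=N/\mathbf 1'\Omega\mathbf 1$ and $d_j=0$. Thus $c'(V_j-V^*)c\to_p0$ in every listed case under A4. Under A5 the same follows from Theorem 2(iii).

Let $A^*=\Omega^{-1}\Lambda V^*/N$. Since $(A_j-A^*)'\Lambda=0$, we have the identity of Hausman [1978]:

$$N(A_j-A^*)'\Omega(A_j-A^*)=V_j-V^*.$$

Hence $\sqrt N\|(A_j-A^*)c\|\to_p0$. Lemma 1 and (3.3) give (4.5). ∎

*Proof of Corollary 2.* In case (a), the first limit follows from (4.5).

In cases (b) and (c), pass to the product law as in Lemma 1 and condition on $A_{j(t)}$. In case (b), $\sqrt NV_j^{-1/2}A_j'e_t$ is then exactly standard normal. In case (c), take any fixed unit vector $c$. The vector $\sqrt NA_jV_j^{-1/2}c$ has norm bounded away from zero and infinity, and its maximum entry is $o_p(1)$. The assumed central limit theorem and the Cramér–Wold device apply.

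The $\chi^2$ limit follows from the first limit and Theorem 2(i). ∎

### B.3. Proof of Theorem 3

We first record a fact that is also used in B.4.

**Lemma 5.** *Let $\mathcal D$ be a $\sigma$-field with respect to which the data are measurable. Suppose that, given $\mathcal D$, the $T\times r$ matrix $F$ is Gaussian with covariance of norm $O_p(1/N)$, and that $E(\mathcal L\mid\mathcal D)\ge1/C$. Then $\mathcal L/E(\mathcal L\mid\mathcal D)\to_p1$.*

*Proof.* We have $\mathcal L=(N/T)\|\Pi F\|_F^2$, where $\Pi$ projects off the columns of $\tilde F$. Every Gaussian vector $Y$ satisfies $\operatorname{Var}\|Y\|^2\le4\|\operatorname{Cov}Y\|\,E\|Y\|^2$. Hence $\operatorname{Var}(\mathcal L\mid\mathcal D)\le O_p(1/T)\,E(\mathcal L\mid\mathcal D)$. Apply Chebyshev's inequality. ∎

*The family (5.1).* The matrix $I+a\vartheta'$ and its inverse $I-a\vartheta'$ have norm at most $1+\rho$. So $c_1I\le\Omega_\vartheta\le c_2I$.

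With $b=\mathbf 1/\sqrt{N\kappa}$ and $w=(\Omega^0)^{1/2}\vartheta$,

$$\Omega_\vartheta-\Omega^0=bw'+wb'+\|\vartheta\|^2bb'.$$

This matrix has maximum norm $O(N^{-1/2})$, Frobenius norm $O(1)$, and absolute entry sum $O(N)$. Together with (4.2) for $\Omega^0$, this gives A4.3. For large $N$, $|\tau_{ij}|>\varepsilon/2$ implies $|\tau^0_{ij}|>\varepsilon/4$. So $k_N=o(1/\varepsilon)$, and A3 holds.

Put $\tilde\Lambda=(\Omega^0)^{-1/2}\Lambda$. Since $(I-a\vartheta')a=a$, the value of $\kappa$ does not depend on $\vartheta$. Also $\vartheta'\tilde\Lambda=\vartheta'(\Omega^0)^{-1/2}\xi=O_p(1)$ by (A.1). So $V^*$ changes only by $o_p(1)$.

Let $m=\tilde\Lambda'a/\sqrt N$. By (A.1), $m=\sqrt\kappa\,\mu+o_p(1)$. By A4.2, w.p.a.1,

$$(V^*)^{-1}-mm'=\tilde\Lambda'(I-aa')\tilde\Lambda/N\ge I/(Mc_2).$$

Hence $1-h\ge1/C$. The Sherman–Morrison formula gives, uniformly in $y\ge0$,

$$\operatorname{tr}\Big((V^*)^{-1}-\frac y{1+y}mm'\Big)^{-1}=\operatorname{tr}V^*+\frac{\kappa\|V^*\mu\|^2\,y}{1+(1-h)y}+o_p(1).\tag{B.6}$$

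*Part (i).* Draw $\vartheta=\rho_NN^{-1/2}(I-aa')\zeta$, where $\zeta\sim N(0,I_N)$ is independent of everything else and $\rho_N=\rho(1-N^{-1/4})$. Then $\|\vartheta\|\le\rho$ w.p.a.1. The whitened data are

$$\tilde X_t=\tilde\Lambda F_t+(I+a\vartheta')u_t,\qquad u_t\sim N(0,I_N).$$

Let $Q_0$ be an orthonormal basis of the span of $(a,\tilde\Lambda)$, with first column $a$. This span has dimension $r+1$ w.p.a.1. Let $Q_1$ be an orthonormal basis of its orthogonal complement, and let $f$ be the first coordinate vector of $\mathbb R^{r+1}$. Then

$$z_t:=Q_1'\tilde X_t=Q_1'u_t,\qquad Q_0'\tilde X_t=Q_0'\tilde\Lambda F_t+G_0Q_0'u_t+fs_t .$$

Here $s_t=(Q_1'\vartheta)'z_t$ and $G_0=I+f(Q_0'\vartheta)'=I+o_p(1)$.

Let $Z$ have rows $z_t'$, and condition on $\Lambda$, $Q_0'\vartheta$ and $Z$. The vector $(s_1,\dots,s_T)'$ is then $N(0,\rho_N^2ZZ'/N)$, independent of the $F_t$ and the $Q_0'u_t$.

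Write $ZZ'/N=O\operatorname{diag}(x_1,\dots,x_T)O'$. Rotating the time index by $O'$ splits the problem into $T$ independent Gaussian regressions. Let $\mathcal D$ be generated by the data and the conditioning variables. Given $\mathcal D$, the rows of $O'F$ are independent Gaussian vectors with covariances

$$P_k=\big(I+\tilde\Lambda'Q_0(G_0G_0'+\rho_N^2x_kff')^{-1}Q_0'\tilde\Lambda\big)^{-1}.$$

The matrix $G_0G_0'+\rho_N^2x_kff'$ lies between $(1\pm o_p(1))(I+\rho^2x_kff')$, uniformly in $k$. So $\|NP_k\|\le C$, and $\operatorname{tr}(NP_k)$ equals the right side of (B.6) at $y=\rho^2x_k$, uniformly in $k$.

The diagonal entries of $O'\Pi O$ lie in $[0,1]$ and sum to at least $T-r$. Therefore

$$E(\mathcal L\mid\mathcal D)\ge\frac NT\sum_k(O'\Pi O)_{kk}\operatorname{tr}P_k\ge\operatorname{tr}V^*+\frac{\rho^2\kappa\|V^*\mu\|^2}T\sum_k\frac{x_k}{1+\gamma x_k}-o_p(1),$$

where $\gamma=\rho^2(1-h)$. By the Cauchy–Schwarz inequality,

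$$\frac1T\sum_k\frac{x_k}{1+\gamma x_k}\ge\frac{\big(T^{-1}\sum_kx_k\big)^2}{T^{-1}\sum_kx_k+\gamma\,T^{-1}\sum_kx_k^2}.$$

The $z_t$ are i.i.d. standard normal vectors of dimension $N-r-1$. Chebyshev's inequality gives

$$\frac{\sum_t\|z_t\|^2}{NT}\to_p1,\qquad\frac{\sum_t\|z_t\|^4}{N^2T}\to_p1,\qquad\frac{\sum_{s\ne t}(z_s'z_t)^2}{NT^2}\to_p1 .$$

For the last limit, only $O(T^3)$ pairs of terms are dependent, and each has covariance $O(N^2)$. Hence

$$T^{-1}\sum_kx_k\to_p1,\qquad T^{-1}\sum_kx_k^2=(1+T/N)(1+o_p(1)).$$

By Lemma 5, $\mathcal L\ge\operatorname{tr}V^*+\mathcal R(T/N)-\nu$ w.p.a.1 under the prior. The prior gives the set (5.1) probability tending to one. Some nonrandom sequence in (5.1) therefore has the same property.

*Part (ii).* Since $\|\Omega_\vartheta-\Omega^0\|_{\max}=O(\delta_N)$, Lemma 2(ii) gives $\|\hat\Psi-\Omega^0\|_{\max}=O_p(\delta_N)$. By (A.2), (4.2) and (F2), $\|\hat\Omega_0-\Omega^0\|\to_p0$.

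So $\mathcal V$ contains a vector within $o_p(\sqrt N)$ of $v=(\Omega^0)^{-1}\mathbf 1$. We have $\mathbf 1'v=N\kappa$ and $v'\Omega_\vartheta v=N\kappa(1+\|\vartheta\|^2)$. By (B.4),

$$d_j\le\frac{\kappa\rho^2}{1+\rho^2}+o_p(1).$$

Now (4.3) and (B.6) at $y=\rho^2$ give $\operatorname{tr}V_j\le\operatorname{tr}V^*+\mathcal R(0)+o_p(1)$. Also, (4.4) and (B.5) give $\operatorname{tr}V_j\le\operatorname{tr}V^*+CN/T+o_p(1)$. Apply (3.4). ∎

### B.4. Proof of Theorem 4

*Part (i).* Let $\Sigma=\Lambda\Lambda'+\Omega$, with largest eigenvalue $\sigma$ and unit eigenvector $v$. Define

$$G=2vv'-I,\qquad\Lambda^-=G\Lambda,\qquad\Omega^-=G\Omega G .$$

The matrix $G$ is orthogonal and commutes with $\Sigma$. So the two models give the data the same law. They also have the same error eigenvalues, the same $V^*$ and the same $V_{pc}$.

By the Davis–Kahan theorem, the angle between $v$ and $\Lambda$ is $O(1/N)$. Hence $\|\Lambda^--\Lambda\|=O(N^{-1/2})$. Further,

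$$\Omega^--\Omega=-2vv'\Omega-2\Omega vv'+4(v'\Omega v)vv'.$$

The absolute entries of a matrix $xy'$ sum to at most $N\|x\|\|y\|$. This gives the bound $8c_2$.

Let $\alpha=\Sigma^{-1}\Lambda$, $\alpha_1=vv'\alpha$ and $\alpha_2=\alpha-\alpha_1$. Let $Y_k\in\mathbb R^T$ have entries $\alpha_k'X_t$. Given the data,

$$F\sim N(Y_1\pm Y_2,\ pI_T),\qquad p=(1+\Lambda'\Omega^{-1}\Lambda)^{-1},$$

with the plus sign in the first model and the minus sign in the second.

Because $v$ is an eigenvector of $\Sigma$, the vectors $Y_1$ and $Y_2$ are independent. Their entries are i.i.d. normal with variances $s_1=(v'\Lambda)^2/\sigma$ and $s_2=1-p-s_1$. Since $\sigma=(v'\Lambda)^2+v'\Omega v$,

$$N(p+s_2)=N\,v'\Omega v/\sigma=V_{pc}+o(1).$$

In particular, $s_1\to1$ and $s_2=O(1/N)$.

Let $Y=(Y_1,Y_2)$. The projection $\Pi$ has rank at least $T-1$, so

$$\tfrac12\sum_\pm\|\Pi(Y_1\pm Y_2)\|^2=\|\Pi Y\|_F^2\ge\lambda_{\min}(Y'Y)\ge\frac{\det Y'Y}{\operatorname{tr}Y'Y}=Ts_2(1+o_p(1)).$$

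The last step uses the fact that the squared cosine between $Y_1$ and $Y_2$ is $O_p(1/T)$. It is trivial if $s_2=0$.

In the two models,

$$E_\pm(\mathcal L\mid\text{data})\ge\frac NT\|\Pi(Y_1\pm Y_2)\|^2+Np\Big(1-\frac1T\Big).$$

So, w.p.a.1, at least one of these conditional means is at least $V_{pc}-\nu/2$. The data have the same law in both models, so the probabilities of these two events sum to at least $1-o(1)$. Lemma 5 now gives the claim. All the estimates are uniform over the stated range of $(\Lambda,\Omega)$ and over estimators.

*Part (ii).* Fix $\Omega^0$ with the prescribed eigenvalues. Let $\Lambda_0\sim N(0,I_N)$, and let $O$ be an independent Haar-distributed orthogonal matrix. In the random model $(O\Lambda_0,\,O\Omega^0O')$, the loadings are standard normal and independent of the covariance.

Let $G_0$ be the reflection of part (i) for the pair $(\Lambda_0,\Omega^0)$. The companion of the random model is

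$$(OG_0\Lambda_0,\ OG_0\Omega^0G_0O').$$

Given $\Lambda_0$, the matrix $OG_0$ is again Haar distributed. So the companion has the same law as the random model itself. In both, $V_{pc}=N^{-1}\operatorname{tr}\Omega^0+o_p(1)$.

Averaging part (i) over $(\Lambda_0,O)$ gives

$$2P\{\mathcal L\ge N^{-1}\operatorname{tr}\Omega^0-\nu\}\ge1-o(1).$$

The same inequality therefore holds conditionally on some value of $O$. ∎
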